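\documentclass[reprint,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\En}{\mathrm{En}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\psucc}{p_{\rm succ}}
\newcommand{\vbal}{v_{\rm bal}}

\begin{document}
\title{A Sharp Classical Limit on Generalization by Quantum Spectral Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum generative model can be regularized by filtering its amplitudes in Fourier space. Known constraints on attenuating filters have directed attention to phase filters, which are deterministic and whose output can be hard to sample classically. We ask whether this hardness helps a model generalize from its training set. We answer the question for all translation-equivariant filters of polynomial post-selection cost and all targets of superpolynomially small collision probability. On every finite group, a filter that learns to high accuracy is matched by a classical kernel density estimator, built from polynomially many shots of the device taken before any data are seen. On the hypercube, a filter with any error $\epsilon$ is matched by a kernel estimator of polynomial circuit size with total-variation error $\min\{4\epsilon,\,1-1/e+\epsilon\}$, up to an arbitrarily small additive term. On other abelian groups the size is almost polynomial. The proof uses the polynomial Freiman--Ruzsa theorem to extract a classically samplable part from an arbitrary filter. The threshold $1/e$ is optimal: relative to an oracle, an efficient filter reaches error just above $1/e$ on a target for which every classical learner of subexponential size has error close to one.
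\end{abstract}

\maketitle

\section{Introduction}

Generative modeling is a natural place to look for a quantum advantage in machine learning. A quantum circuit Born machine~\cite{liu} produces a sample with each measurement, and even simple circuits have output distributions that are believed to be classically intractable~\cite{bms}. A learner, however, is judged by its distance from an unknown target. Learning separations exist for cryptographic targets~\cite{sweke}, but the relation between sampling hardness and learning remains under active study~\cite{herbst,kurkin}.

Belis \emph{et al.}~\cite{belis} proposed to obtain generalization from the quantum Fourier transform. One prepares a superposition of the training data, reshapes its spectrum, and measures. They left open whether this can solve learning problems that other methods cannot, and suggested phase masks as a way to avoid post-selection. Roth~\cite{roth} then showed that an affordable low-pass filter either leaves a bounded number of Fourier modes or attenuates no fixed frequency. Phase filters escape that dichotomy, and Ref.~\cite{roth} closes by asking whether they can supply a useful inductive bias in addition to being hard to simulate. Existing classical surrogates do not decide the matter. They concern supervised models~\cite{schreiber,jerbi}, or they reproduce low-order correlators and the losses built from them~\cite{herrero,crognaletti}, which does not control the total-variation distance.

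In this work, we show that the sampling hardness of a filter contributes essentially nothing to accurate generalization. We make no attempt to simulate the filter, which may have arbitrary circuit complexity. We use instead the assumption that it \emph{works}. An equivariant filter surrounds every training point with the same cloud. If polynomially many such clouds reconstruct the target, then the cloud is nearly as large as the target, and adding it to the target changes little. This forces approximate group structure, and approximate groups can be sampled classically.

We make this precise in two ways. On any finite group, we build an explicit classical kernel from a short table of measurement outcomes, with an error that vanishes when the quantum error is a sufficiently small inverse polynomial (Theorem~\ref{thm:group}). On abelian groups, we obtain a bound free of the dimension that applies at any fixed accuracy (Theorem~\ref{thm:main}). It gives the classical learner a nontrivial guarantee whenever the quantum error is below $1/e$. Above that value an exponential separation occurs (Theorem~\ref{thm:sharp}).

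Section~\ref{sec:framework} defines the models and the error measure, and Sec.~\ref{sec:results} states the results. Section~\ref{sec:examples} gives a phase filter to which they apply and a target that shows why their hypothesis is needed. Section~\ref{sec:discussion} discusses the scope. All proofs are in the appendices.

\section{Framework}
\label{sec:framework}

The data take values in a finite group $G$ of order $N\ge2$, such as $\Z_N$, $\Z_2^n$ or a symmetric group. We write $(f\star f')(y)=\sum_xf(x)f'(x^{-1}y)$ for convolution, and switch to additive notation when $G$ is abelian. Norms refer to counting measure. The overlap of two nonnegative functions is
\begin{equation}
\ov(f,f')=\sum_y\min\{f(y),f'(y)\},
\end{equation}
so that $\TV(p,q)=1-\ov(p,q)$ for distributions.

\subsection{Quantum Generative Models}

A training set $\X=(x_1,\dots,x_m)$ is drawn independently from a target $p$. Its empirical distribution is $p_\X$. The model to be regularized is a Born machine that interpolates the data,
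\begin{equation}
|\psi_\X\rangle=\sum_x\sqrt{p_\X(x)}\,e^{i\varphi_x}|x\rangle .
\label{eq:input}
\end{equation}
Setting $\varphi=0$ gives the data state of Ref.~\cite{belis}. Since a Born-rule loss does not constrain the phases~\cite{roth}, we let them depend on $\X$ and on auxiliary randomness in any way.

\subsection{Spectral Filtering}

We describe a filter together with the measurement that follows it.

\begin{definition}[Equivariant filter]
An equivariant filter is a family of positive semidefinite operators $(\Pi_y)_{y\in G}$ with $\sum_y\Pi_y\le I$ and
\begin{equation}
\langle x|\Pi_y|x\rangle=s\,\kappa(x^{-1}y)
\label{eq:equivariant}
\end{equation}
for some $s\in(0,1]$ and some distribution $\kappa$ on $G$, its \emph{impulse response}. The filtered model is
\[
q_\X(y)=\langle\psi_\X|\Pi_y|\psi_\X\rangle/\psucc ,
\]
where the success probability $\psucc$ normalizes $q_\X$. If $\psucc=0$, then $q_\X$ is an arbitrary distribution.
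\end{definition}

For an operator $D_g$ that multiplies the Fourier amplitude at frequency $k$ by $g(k)$, with $|g|\le1$, we have $\Pi_y=D_g^\dagger|y\rangle\langle y|D_g$ and $s=N^{-1}\sum_k|g(k)|^2$. Phase filters, $|g|\equiv1$, have $s=1$. The definition also includes random masks, masks controlled by hidden qubits, filters combined with shifts of the frequency, and every quantum operation that commutes with left translations of a non-abelian group. The impulse response is unrestricted. For phase filters on $\Z_2^n$ it already ranges over all output distributions of instantaneous quantum polynomial-time (IQP) circuits.

Our bounds involve the parameter
\begin{equation}
\zeta=m\|p\|_2/s .
\label{eq:zeta}
\end{equation}
Appendix~\ref{app:interference} shows that $\E|\psucc-s|\le m\|p\|_2$. Suppose that $m$ is polynomial and the collision probability $\|p\|_2^2$ is superpolynomially small, as one expects for high-dimensional data. Then $\zeta$ is negligible for every filter that is affordable in the sense of Ref.~\cite{roth}, even if the threshold on $\psucc$ is lowered to an inverse polynomial.

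\subsection{Generalization Error}

Interference makes $q_\X$ fluctuate from point to point. This speckle can keep $\TV(q_\X,p)$ bounded away from zero for a model that is otherwise excellent. We do not want our conclusions to rest on that effect, so we use an error measure that forgives it.

\begin{definition}[Error at tolerance $\Lambda$]
For $\Lambda\ge1$,
\begin{equation}
\err_\Lambda=1-\ov\big(p,\ \E\min\{q_\X,\Lambda p\}\big),
\label{eq:error}
\end{equation}
where the minimum is pointwise and the expectation is over the training set and the phases.
\end{definition}

We have $\err_1=\E\,\TV(q_\X,p)$, and $\err_\Lambda$ is non-increasing in $\Lambda$. Fluctuations by a factor up to $\Lambda$ are allowed to average out. Memorization is still penalized, since $q_\X=p_\X$ has $\err_\Lambda\ge1-\Lambda m\|p\|_2^2$.

The classical competitor is a kernel density estimator. Given a training set $\X'$ of $M$ independent samples, it picks one at random and multiplies it by a draw from a probability kernel $K$. Its output is $p_{\X'}\star K$. This is the post-processing of Ref.~\cite{roth} without reflection symmetry, and with the added requirement that $K$ be efficiently samplable. The competitor is always judged in total variation.

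\section{Results}
\label{sec:results}

We first replace the filter by convolution with its impulse response. We then replace the impulse response, which may be hard to sample, by a classical kernel.

\subsection{Interference Between Training Points}

Fix $\gamma\in(0,1)$, and put $B=m^3\Lambda/\gamma^2$ and $\bar q=p\star\kappa$. Define
\begin{equation}
v(y)=\sum_xp(x)\,\kappa(x^{-1}y)\,\one\big[\kappa(x^{-1}y)\le B\bar q(y)\big].
\label{eq:v}
\end{equation}
This is the part of $\bar q(y)$ that does not depend on drawing a rare training point.

\begin{proposition}[Removing interference]\label{prop:interference}
For every equivariant filter, every target and every choice of phases,
\begin{equation}
\ov(p,v)\ge1-\err_\Lambda-2\zeta-2\gamma .
\label{eq:ovv}
\end{equation}
Consequently $\TV(p\star\kappa,p)\le\err_\Lambda+2\zeta+2\gamma$, and for $M\ge B/\gamma^2$,
\begin{equation}
\E\,\TV(p_{\X'}\star\kappa,p)\le\err_\Lambda+2\zeta+3\gamma .
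\label{eq:kde}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:interference}. Holding the data in superposition thus saves at most a polynomial factor in the number of samples. Any larger advantage must come from the ability to sample $\kappa$.

\subsection{A Classical Kernel on Every Finite Group}

Run the filter on the basis state of the identity element until it has produced $2\ell$ outcomes $z_1,z_1',\dots,z_\ell,z_\ell'$. These are independent samples of $\kappa$, and we call them the \emph{calibration table}. Define $K$ as follows: choose $t\in\{1,\dots,\ell\}$ uniformly, choose each $w_i\in\{z_i,z_i'\}$ by a fair coin, and output
\begin{equation}
w_tw_{t-1}\cdots w_1 .
\label{eq:table}
\end{equation}
The same table is reused for every sample.

\begin{theorem}[Calibrated kernel]\label{thm:group}
Let $G$ be any finite group, $\epsilon\in(0,1)$ and $\ell=\lceil\epsilon^{-1/2}\rceil$. For every $p$ with $\TV(p\star\kappa,p)\le\epsilon$ and every distribution $r$,
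\begin{multline}
\E\,\TV(r\star K,p)\le\TV(r\star\kappa,p)\\
+3\epsilon^{1/4}\sqrt{\ln(eN/\epsilon)},
\end{multline}
where the expectation is over the table.
\end{theorem}

Products of the form \eqref{eq:table} go back to Erd\H{o}s and R\'enyi~\cite{erdos} and are used to generate nearly uniform elements of a group~\cite{babai}. Here neither $\kappa$ nor $p$ need be close to uniform on a subgroup, and $K$ need not be close to $\kappa$. The proof, in Appendix~\ref{app:group}, is an entropy increment argument of the kind used for random walks~\cite{kaimanovich}. Taking $r=p_{\X'}$ and applying Prop.~\ref{prop:interference} gives the following.

\begin{corollary}\label{cor:pac}
Let the groups $G_n$ have $\mathrm{poly}(n)$-bit elements and efficient multiplication. Let $\mathcal P_n$ be a class of targets with $\sup_{p\in\mathcal P_n}\|p\|_2=n^{-\omega(1)}$. Suppose that for every $c$ some equivariant filter attains $\err_\Lambda\le n^{-c}$ on all of $\mathcal P_n$, with $m$, $\Lambda$ and $1/s$ polynomial in $n$. Then for every $c$ a classical polynomial-time algorithm learns $\mathcal P_n$ to expected total-variation error $n^{-c}$, given one calibration table of polynomial length that is independent of the target.
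\end{corollary}

Theorem~\ref{thm:group} also applies to Born machines that do not interpolate a training set. Let the input have any distribution $r$ and independent uniform phases. The mean output of a phase filter is then exactly $r\star\kappa$. Suppose that the filter brings this model close to $p$, and also keeps a model with distribution $p$ close to $p$. By convexity both $\TV(r\star\kappa,p)$ and $\TV(p\star\kappa,p)$ are small, so post-processing the unfiltered samples with $K$ repairs the model as well.

\subsection{Threshold at Fixed Accuracy}

Theorem~\ref{thm:group} is informative only when $\epsilon$ is small compared with $(\ln N)^{-2}$. It says nothing about a model whose error is one percent at every system size. Our main result covers that case.

\begin{theorem}[Classical kernel at fixed accuracy]\label{thm:main}
Let $G$ be abelian, given as a product of cyclic groups. Fix an equivariant filter, $m$, $\Lambda$ and $\gamma\in(0,1)$, and put $\Gamma=16\,m\Lambda\gamma^{-1}\log_2N$. There are a kernel $K$, sampled by a classical circuit of size at most $T$, and a sample size $M\le T$ with the following property. For every target $p$ and every choice of phases,
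\begin{equation}
\E\,\TV(p_{\X'}\star K,p)\le\min\Big\{4\epsilon,\ 1-\frac1e+\epsilon\Big\}+\gamma ,
\label{eq:main}
\end{equation}
where $\epsilon=\err_\Lambda+2\zeta$. One can take
\begin{enumerate}
\item[(i)] $T=\Gamma^{O_d(1)}$ if $G$ has exponent $d$, in particular for $\Z_2^n$ and $\Z_d^n$;
\item[(ii)] $T=\Gamma^{O((\log\log\Gamma)^2)}$ for every finite abelian group, in particular for $\Z_N$.
\end{enumerate}
\end{theorem}

The kernel does not depend on the target, and $T$ does not depend on the complexity of the filter. Fixing a good training set in Eq.~\eqref{eq:main} also shows that $p$ is within $4\epsilon+\gamma$ of the output of a small classical circuit. When $\zeta$ is small, a target that is hard to sample approximately therefore cannot be learned accurately by any equivariant filter, including one designed with full knowledge of that target.

The proof has two parts. Consider a training point $x$, a displacement $z$ and the output $y=x+z$. For $R\ge1$, call $(x,z)$ \emph{balanced} if both $p(x)$ and $p(y)$ lie in $[\kappa(z)/R,\,R\kappa(z)]$, and set
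\begin{equation}
\vbal(y)=\sum_{\substack{x+z=y\\ (x,z)\ \text{balanced}}}p(x)\kappa(z).
\end{equation}
The first part shows that balanced pairs account for enough of the success of the filter.

\begin{lemma}[Balanced pairs]\label{lem:scales}
Let $R=(B/\gamma^2)^3$ and $\epsilon'=\err_\Lambda+2\zeta+5\gamma$. Then
\[
1-\ov(p,\vbal)\le\min\{4\epsilon',\,1-1/e+\epsilon'\}.
\]
\end{lemma}

The second part shows that one classical kernel reproduces their contribution for all targets at once.

\begin{lemma}[Additive structure]\label{lem:structure}
For every $\kappa$, and $R$ as above, there are $K$ and $M$ obeying the size bounds of Theorem~\ref{thm:main} such that for every $p$,
\[
\E\,\ov(p,p_{\X'}\star K)\ge\ov(p,\vbal)-6\gamma .
\]
\end{lemma}

Together the lemmas give Eq.~\eqref{eq:main} with additive term $26\gamma$, and rescaling $\gamma$ proves Theorem~\ref{thm:main}. They are proved in Appendices~\ref{app:scales} and~\ref{app:structure}. For Lemma~\ref{lem:structure} we split each level set of $\kappa$ into a part of small additive energy, which forms almost no balanced pairs, and a part covered by few cosets or progressions. The covering comes from the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao~\cite{ggmt1,ggmt2} in case (i), and from Raghavan's bound~\cite{raghavan} in case (ii). Within the cover, the boosting argument of Trevisan, Tulsiani and Vadhan~\cite{ttv} replaces $\kappa$ by a simple density with nearly the same Fourier coefficients.

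The right-hand side of Eq.~\eqref{eq:main} reaches one at $\epsilon=1/e$. This cannot be improved.

\begin{theorem}[Separation above $1/e$]\label{thm:sharp}
For every $\gamma\in(0,1)$ there is $c>0$ such that, for infinitely many $n$, there are a classical oracle and a target $p$ on $\Z_2^n$ with $\|p\|_2\le2^{-cn}$ for which the following hold.
\begin{enumerate}
\item[(a)] A random phase filter, realized by a quantum oracle circuit of polynomial size, attains $\err_1\le1/e+\gamma$ from $m=\lceil\gamma^{-2}\rceil$ training points.
\item[(b)] Every classical learner whose training and sampling are performed by an oracle circuit of size at most $2^{cn}$ has expected total-variation error at least $1-2^{-cn}$.
\end{enumerate}
\end{theorem}

The oracle is needed only to make the filter efficient. The construction, in Appendix~\ref{app:sharp}, uses a mixture of hard components of increasing entropy. The filter carries each training point into a component of higher entropy than its own, so its useful pairs are all unbalanced. It is best to give up on the lowest $1/e$ fraction of the components, by the same calculation as in the secretary problem. The weight function in the proof of Lemma~\ref{lem:scales} is modeled on the linear-programming treatment of that problem~\cite{bjs}.

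\subsection{Transfer to Trained Filters}

The results hold for every filter, so they apply directly to a filter that is trained on one batch of data and applied to another. Training on the same batch is covered when there are more data than bits in the parameters.

\begin{proposition}[Trained filters]\label{prop:trained}
Suppose that a procedure with access to $\X$ selects one of $2^b$ equivariant filters, each with $s\ge s_0$. Let $\theta$ be the selected index and $q_\X$ the resulting model. There is a choice of phases for which the error $\err_1(\theta)$ of filter $\theta$ on a fresh training set satisfies
\begin{multline*}
\E_\theta\,\err_1(\theta)\le\E\,\TV(q_\X,p)\\
+s_0^{-1}\big[m\|p\|_2+2(2b/m)^{1/4}\big].
\end{multline*}
\end{proposition}

The proof is in Appendix~\ref{app:trained}. Since the bound \eqref{eq:main} is concave in $\epsilon$, it can be averaged over $\theta$, with a classical kernel that depends on $\theta$.

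\section{Examples}
\label{sec:examples}

\subsection{A phase filter that generalizes}

Let $V\subset\Z_2^n$ be spanned by the first $n/2$ coordinates, and let $p$ be uniform on a union of $D$ unknown cosets of $V$. Take a phase mask $g(k)$ that depends only on the first $n/2$ bits of $k$. Its impulse response is supported on $V$, so $p\star\kappa=p$. Assume that $\|\kappa\|_2^2\le C/|V|$. For $g=(-1)^f$ with $f$ a random cubic polynomial this holds with $C=3$ on average, and $\kappa$ is conjectured to be hard to sample~\cite{bms}.

Let the input phases be independent and uniform, and neglect the exponentially small probability of a repeated training point. On the support of $p$, the ratio $u=q_\X(y)/p(y)$ satisfies
\[
\E u=1,\qquad\E u^2\le2+CD/m .
\]
Since $(u-\Lambda)_+\le u^2/4\Lambda$, we obtain $\err_\Lambda\le1/\Lambda$ for $m\ge CD$. A phase filter can thus be useful and, conjecturally, hard to simulate at the same time. Its usefulness comes entirely from $V$, and the uniform kernel on $V$ learns the same targets.

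\subsection{A target with atoms}

The term $\zeta$ cannot be dropped. Let $G=V\times G'$ with $|V|=\delta^{-2}$ for a small constant $\delta$, and let $h$ be the hard distribution on $G'$ constructed in Appendix~\ref{app:sharp}. Under $p$, let the first coordinate be uniform. Independently, let the second be $0$ with probability $\delta$ and drawn from $h$ otherwise. The filter projects onto $V$-invariant states and then adds a draw from $h$ to the second coordinate.

Take $\varphi=0$ and $m$ a sufficiently large constant. The training points in $V\times\{0\}$ fill that coset almost evenly, and they survive the projection with weight close to $\delta$. With high probability the others lie in distinct cosets, and they survive with total weight at most $\delta^2$. The output is therefore within $O(\delta)$ of $p$, whereas every polynomial-size classical sampler has overlap at most $\delta+o(1)$ with $p$. Here $\zeta\ge1$. The filter uses the data only to locate a few atoms, to which it attaches a distribution that was built into it.

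\section{Discussion and Conclusion}
\label{sec:discussion}

We have compared quantum spectral filters with classical kernels by how well each recovers a target from samples. Under this comparison phase filters lose the special status they have in Ref.~\cite{roth}. For diffuse targets and affordable filters, the following picture holds on the hypercube. A small quantum error implies a classical error at most about four times as large. Any quantum error below $1/e$ implies a classical error bounded away from one. Beyond $1/e$ the classical learner can fail completely.

The scope of these statements is limited in several ways. The classical learner uses more training data, by a polynomial or almost polynomial factor, so polynomial advantages are not excluded. Theorem~\ref{thm:group} uses the quantum device once for calibration, and Theorem~\ref{thm:main} proves that a small circuit exists without giving an efficient way to find it. A quantum computer may therefore still help to \emph{discover} the relevant structure, as it does in hidden subgroup problems. Our results show that it is not needed afterwards to generate samples. Models that start from a fixed basis state and store everything they learn in the mask, such as spectral Born machines~\cite{huang}, are not of the form \eqref{eq:input} and are not covered. Neither are operations that violate Eq.~\eqref{eq:equivariant}.

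Three quantitative questions remain. We do not know the best constant in place of $4$. The circuit size on $\Z_N$ is slightly superpolynomial. For non-abelian groups we have no bound at fixed accuracy. Non-abelian groups at fixed accuracy, non-equivariant operations and quantum training of the filter are thus natural places to look for an advantage in generalization.

\appendix
\onecolumngrid

\section{Proof of Prop.~\ref{prop:interference}}
\label{app:interference}

Here and below we use that
\begin{equation}
\ov(p,f)\le\ov(p,f')+\|(f-f')_+\|_1 .
\label{eq:lipschitz}
\end{equation}
Let $a_x$ be the amplitudes of $\psi_\X$. Separating the diagonal terms gives
\[
\tilde q(y):=s^{-1}\langle\psi_\X|\Pi_y|\psi_\X\rangle=(p_\X\star\kappa)(y)+c(y),\qquad
c(y)=s^{-1}\sum_{x\ne x'}a_x^*a_{x'}\langle x|\Pi_y|x'\rangle .
\]
If $x$ occurs $n_x$ times in $\X$, then $|a_xa_{x'}|=\sqrt{n_xn_{x'}}/m\le n_xn_{x'}/m$. For $S\subseteq G$ and $\Pi_S=\sum_{y\in S}\Pi_y$ we thus have, whatever the phases,
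\begin{equation}
\Big|\sum_{y\in S}c(y)\Big|\le\frac1{sm}\sum_{i\ne j}|\langle x_i|\Pi_S|x_j\rangle| .
\label{eq:cross}
\end{equation}

\emph{The cross terms are small on fixed sets.} Every row and column of $\Pi_S$ has Euclidean norm at most one. Using $p(x)p(x')\le\frac12[p(x)^2+p(x')^2]$, we get $\E|\langle x_1|\Pi_S|x_2\rangle|^2\le\|p\|_2^2$. Hence $\E|\sum_{y\in S}c(y)|\le\zeta$ for every deterministic $S$. The choices $S=G$ and $S=\{y:\E c(y)>0\}$ give
\begin{equation}
\E\|q_\X-\tilde q\|_1=\E\,|1-\psucc/s|\le\zeta,\qquad\sum_y\big(\E c(y)\big)_+\le\zeta .
\label{eq:twozeta}
\end{equation}

\emph{The cross terms have bounded second moment at each point.} Positivity of $\Pi_y$ implies $|\langle x|\Pi_y|x'\rangle|^2\le s^2\kappa(x^{-1}y)\kappa(x'^{-1}y)$. For $S=\{y\}$, each summand in Eq.~\eqref{eq:cross} therefore has root mean square at most $s\bar q(y)$. By Minkowski's inequality, $(\E c(y)^2)^{1/2}\le m\bar q(y)$.

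\emph{Rare training points.} Let $\mathcal H_y$ be the event that $\kappa(x_i^{-1}y)>B\bar q(y)$ for some $i$. Since $\E\kappa(x_i^{-1}y)=\bar q(y)$, Markov's inequality gives $\Pr(\mathcal H_y)\le m/B$. Bound $\min\{\tilde q(y),\Lambda p(y)\}$ by its second argument on $\mathcal H_y$ and by its first on the complement. This gives
\begin{align*}
\E\min\{\tilde q(y),\Lambda p(y)\}
&\le\frac{\Lambda m}{B}\,p(y)+v(y)+\E c(y)-\E\big[c(y)\one_{\mathcal H_y}\big]\\
&\le\gamma p(y)+v(y)+\big(\E c(y)\big)_++\gamma\bar q(y),
\end{align*}
where the last step uses Cauchy--Schwarz and $m\sqrt{m/B}\le\gamma$. Equations~\eqref{eq:lipschitz} and \eqref{eq:twozeta} now yield Eq.~\eqref{eq:ovv}. The bound on $\TV(p\star\kappa,p)$ follows from $v\le\bar q$.

Finally, let $v'$ be defined by Eq.~\eqref{eq:v} with $p(x)$ replaced by $p_{\X'}(x)$ and $\bar q$ unchanged. Then $v'\le p_{\X'}\star\kappa$. Moreover $v'(y)$ is an average of $M$ independent variables in $[0,B\bar q(y)]$ with mean $v(y)\le\bar q(y)$, so its variance is at most $B\bar q(y)^2/M$. Hence $\E\|v'-v\|_1\le\sqrt{B/M}\le\gamma$, which proves Eq.~\eqref{eq:kde}.\qed

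\section{Proof of Theorem~\ref{thm:group}}
\label{app:group}

Write $H$ for Shannon entropy in nats, $\delta_z$ for a point mass, and $L=\ln(eN/\epsilon)$. Let $\nu_0$ be the point mass at the identity and put
\[
\nu_t=\tfrac12(\delta_{z_t}+\delta_{z_t'})\star\nu_{t-1},\qquad
K=\frac1\ell\sum_{t=1}^\ell\nu_t,\qquad K'=\frac1\ell\sum_{t=1}^\ell\nu_{t-1}.
\]
This $K$ is the kernel of Eq.~\eqref{eq:table}. Convolution with a distribution does not increase total variation. Passing through $r\star\kappa\star K'$ and $p\star K'$ therefore gives
\begin{equation}
\TV(r\star K,p)\le\TV(K,\kappa\star K')+\TV(r\star\kappa,p)+\TV(p\star K',p).
\label{eq:threeterms}
\end{equation}

\emph{The first term.} Let $d_t=\TV(\delta_{z_t}\star\nu_{t-1},\delta_{z_t'}\star\nu_{t-1})$. Both translates have entropy $H(\nu_{t-1})$, and both are at distance $d_t/2$ from their average $\nu_t$. The difference $H(\nu_t)-H(\nu_{t-1})$ is the mean of their relative entropies with respect to $\nu_t$, so by Pinsker's inequality it is at least $d_t^2/2$. Summing gives $\sum_td_t^2\le2\ln N$. Conditionally on $\nu_{t-1}$, the two translates are independent with mean $\kappa\star\nu_{t-1}$. By convexity, $\E\,\TV(\nu_t,\kappa\star\nu_{t-1})\le\E d_t$. Thus
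\[
\E\,\TV(K,\kappa\star K')\le\frac1\ell\sum_t\E d_t\le\sqrt{2\ln N/\ell}\le\sqrt2\,\epsilon^{1/4}\sqrt L .
\]

\emph{The last term.} Put $\pi=p\star K'$ and $\bar\pi=\E\pi=\ell^{-1}\sum_{t=0}^{\ell-1}p\star\kappa^{\star t}$. Telescoping gives $\TV(p\star\kappa^{\star t},p)\le t\epsilon$, so
\[
\TV(\bar\pi,p)\le(\ell-1)\epsilon/2\le\sqrt\epsilon/2 .
\]
By Fano's inequality applied to an optimal coupling, two distributions on $G$ at distance at most $\delta\le1$ have entropies that differ by at most $\delta\ln(eN/\delta)$. Taking $\delta=\sqrt\epsilon$ gives $H(\bar\pi)\le H(p)+\sqrt\epsilon L$. For every table, $\pi$ is a mixture of translates of $p$, so $H(\pi)\ge H(p)$. Therefore
\[
\E\,D_{\rm KL}(\pi\|\bar\pi)=H(\bar\pi)-\E H(\pi)\le\sqrt\epsilon L ,
\]
and Pinsker's inequality gives $\E\,\TV(\pi,\bar\pi)\le\epsilon^{1/4}\sqrt{L/2}$. Inserting these bounds into Eq.~\eqref{eq:threeterms} and using $\sqrt2+\frac12+\frac1{\sqrt2}<3$ proves the theorem.\qed

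\section{Proof of Lemma~\ref{lem:scales}}
\label{app:scales}

Put $\Delta=B/\gamma^2$, so that $R=\Delta^3$. Give the pair $(x,z)$ the mass $p(x)\kappa(z)$ and write $y=x+z$. Call the pair \emph{admissible} if
\begin{equation}
\kappa(z)/\Delta\le p(y)\le\Delta\kappa(z)\qquad\text{and}\qquad p(x)\ge\kappa(z)/\Delta .
\label{eq:admissible}
\end{equation}
Let $w(y)$ be the mass of the admissible pairs with sum $y$.

From the pairs counted by $v$, remove three families. The first consists of pairs with $p(y)<\gamma\bar q(y)$. The points $y$ concerned have total $p$-mass at most $\gamma$, so this lowers the overlap with $p$ by at most $\gamma$. The second consists of pairs with $\kappa(z)<\gamma p(y)$, and has mass at most $\sum_xp(x)\sum_z\gamma p(x+z)=\gamma$. The third consists of pairs with $p(x)<\gamma p(y)$, and has mass at most $\gamma$ in the same way. A remaining pair satisfies $\gamma p(y)\le\kappa(z)\le(B/\gamma)p(y)$ and $p(x)\ge\gamma p(y)$, so it is admissible. With Eq.~\eqref{eq:ovv} we obtain $\ov(p,w)\ge1-\epsilon'$.

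Draw $X\sim p$ and $Z\sim\kappa$ independently. If the pair is admissible, declare it \emph{matched} with probability $\min\{1,p(X+Z)/w(X+Z)\}$. Call this event $\mathcal M$. Then $\Pr(\mathcal M,\,X+Z=y)=\min\{p(y),w(y)\}$. It follows that $\Pr(\mathcal M)\ge1-\epsilon'$, and that we can define a random variable $Y\sim p$ which equals $X+Z$ on $\mathcal M$. Let
\[
\mathcal U=\{p(X)>R\kappa(Z)\}.
\]
On $\mathcal M\setminus\mathcal U$ the pair is balanced, so $\Pr(\mathcal M\setminus\mathcal U,\,Y=y)$ is at most both $p(y)$ and $\vbal(y)$. Hence
\begin{equation}
1-\ov(p,\vbal)\le\epsilon'+\Pr(\mathcal M\cap\mathcal U).
\label{eq:MU}
\end{equation}
We bound the last probability in two ways.

\emph{The bound $3\epsilon'$.} Take two independent copies of the experiment. The pairs $(Y_2,Z_1)$ and $(Y_1,Z_2)$ each have the law of $(X,Z)$. In particular $\Pr(\mathcal U)=\Pr[p(Y_2)>\Delta^3\kappa(Z_1)]$. If this last event occurs and both copies are matched, Eq.~\eqref{eq:admissible} gives
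\[
\kappa(Z_2)\ge p(Y_2)/\Delta>\Delta^2\kappa(Z_1)\ge\Delta\,p(Y_1).
\]
The pair $(Y_1,Z_2)$ is then inadmissible, which has probability at most $\epsilon'$. Each copy is unmatched with probability at most $\epsilon'$. Thus $\Pr(\mathcal U)\le3\epsilon'$.

\emph{The bound $1-1/e$.} Let $u(t)=\Pr[p(X)>t]$ and $\omega(t)=\min\{1,1/(e\,u(t))\}$, with $\omega=1$ where $u=0$. The function $\omega$ is non-decreasing, and $p(Y)\le R\kappa(Z)$ on $\mathcal M$. By independence of $X$ and $Z$,
\[
\E\big[\one_{\mathcal M\cap\mathcal U}\,\omega(p(Y))\big]\le\E\big[\one_{\mathcal U}\,\omega(R\kappa(Z))\big]=\E\big[u(R\kappa(Z))\,\omega(R\kappa(Z))\big]\le\frac1e .
\]
List the points of $G$ in order of decreasing $p$. Then $u(p(y))$ is at most the mass of the points preceding $y$, so $u(p(Y))$ is stochastically dominated by a uniform variable on $[0,1]$. Therefore
\[
\E\big[1-\omega(p(Y))\big]\le\int_{1/e}^1\Big(1-\frac1{eu}\Big)du=1-\frac2e .
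\]
Adding the two estimates gives $\Pr(\mathcal M\cap\mathcal U)\le1-1/e$. Together with Eq.~\eqref{eq:MU}, the two bounds prove the lemma.\qed

\section{Proof of Lemma~\ref{lem:structure}}
\label{app:structure}

\subsection{Sampling near a set of large energy}

The additive energy of $A\subseteq G$ is $\En(A)=\|\one_A\star\one_A\|_2^2\le|A|^3$. A coset progression of rank $\rho$ is a set
\[
P=V+\Big\{\sum_{i=1}^\rho t_ig_i:\ t_i\in\Z,\ |t_i|\le n_i\Big\},
\]
where $V$ is a subgroup, $g_i\in G$, and the $n_i$ are nonnegative integers. We use four known results. In the second and third, $|A+A|\le D|A|$ with $D\ge16$.
\begin{enumerate}
\item[(F1)] Balog--Szemer\'edi--Gowers theorem~\cite{taovu}. If $\En(A)\ge\tau|A|^3$ with $\tau\le1/2$, then some $A_1\subseteq A$ has $|A_1|\ge\tau^{O(1)}|A|$ and $|A_1+A_1|\le\tau^{-O(1)}|A_1|$.
\item[(F2)] Gowers, Green, Manners and Tao~\cite{ggmt1,ggmt2}. If $G$ has exponent $d$, then $A$ is covered by $D^{O(d^3)}$ cosets of a subgroup of size at most $|A|$.
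\item[(F3)] Raghavan~\cite[Theorem 1.4]{raghavan}. In any abelian group, $A$ is covered by $e^\rho$ translates of a set $V+\phi(C)$ of size at most $e^\rho|A|$, where $\rho=O(\log D\log\log D)$. Here $V$ is a subgroup, $C$ is the set of integer points of a symmetric convex body of dimension at most $\rho$, and $\phi$ is a homomorphism from the integer lattice to $G$.
\item[(F4)] Discrete John theorem~\cite{john}. Such a set $C$ contains a symmetric generalized arithmetic progression $C_0$ of rank at most $\rho$ with $|C_0|\ge(2\rho)^{-O(\rho)}|C|$.
\end{enumerate}

Call a distribution \emph{elementary} if it is the law of $a+w+\sum_it_ig_i$, where $a$ is fixed, $w$ is uniform on $V$, and the $t_i$ are uniform on their ranges, all independently.

\begin{lemma}\label{lem:energy}
Let $A\ne\emptyset$ and $\En(A)\ge\tau|A|^3$ with $\tau\le1/16$. There is an elementary distribution $\nu$, of rank $O(\log F)$ and with all $n_i\le N$, such that
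\[
\|\nu\|_\infty\le F/|A|\qquad\text{and}\qquad\nu(A)\ge1/F .
\]
Here $F=\tau^{-O_d(1)}$ if $G$ has exponent $d$, and $F=\tau^{-O((\log\log(1/\tau))^2)}$ in general.
\end{lemma}

\begin{proof}
We first find a coset progression $P$ of rank $\rho$ and an element $a$ with
\begin{equation}
3^\rho\le F_0,\qquad|P|\le F_0|A|,\qquad|A\cap(a+P)|\ge|A|/F_0,
\label{eq:progression}
\end{equation}
where $F_0$ has the form stated for $F$. For exponent $d$ this follows from (F1) and (F2), with $\rho=0$. In general, apply (F3) and (F4) to the set $A_1$ from (F1). A packing argument gives $|C+C|\le5^\rho|C|$. By Ruzsa's covering lemma~\cite{taovu}, $C$ is covered by $|C+C_0|/|C_0|\le(2\rho)^{O(\rho)}$ translates of $C_0-C_0$, and this set is covered by $2^\rho$ translates of $C_0$. So $A_1$ is covered by $(2\rho)^{O(\rho)}$ translates of $P=V+\phi(C_0)\subseteq V+\phi(C)$, and Eq.~\eqref{eq:progression} follows by pigeonholing. Reducing any $n_i>N$ to $N$ does not change $P$.

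Let $\nu_0$ be the elementary distribution on $P$, and let $\Omega=\prod_i[-n_i,n_i]$ be its integer parameter box. Suppose that some point has $\mu$ preimages in $V\times\Omega$. Subtracting one of them shows that $0$ has at least $\mu$ preimages in $V\times(\Omega+\Omega)$. Every point of $P$ then has at least $\mu$ preimages in $V\times(\Omega+\Omega+\Omega)$. Hence $\mu|P|\le3^\rho|V||\Omega|$, and
\[
\|\nu_0\|_\infty\le3^\rho/|P|\le F_0^2/|A| .
\]
With $A_2=A\cap(a+P)$ we have $\sum_x\nu_0(A_2-x)=|A_2|$. Only $x\in a+P+P$ contribute, and $|P+P|\le2^\rho|P|$. Some translate $\nu$ of $\nu_0$ therefore has $\nu(A)\ge|A_2|/(2^\rho|P|)\ge F_0^{-3}$. Take $F=F_0^3$.
\end{proof}

\subsection{Construction of the kernel}

Set
\[
J=\lceil\log_2(N/\gamma)\rceil,\qquad\tau=\frac{(\gamma/J)^4}{36R^3},\qquad\eta=\frac\gamma{2RJ},\qquad Q=\frac{8F^4}{\tau^2},\qquad M=\Big\lceil\frac{2RQJ^2}{\gamma^2}\Big\rceil,
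\]
with $F$ from Lemma~\ref{lem:energy}. The numbers $J$, $R$, $1/\tau$ and $1/\eta$ are polynomially bounded in $\Gamma$, so $Q$ and $M$ obey the bounds stated for $T$. For $1\le j\le J$ let $A_j=\{z:2^{-j}<\kappa(z)\le2^{1-j}\}$. The points outside these sets have $\kappa$-mass at most $\gamma$. Fix $j$ and write $t=2^j$, so that $|A_j|\le t$.

\emph{Step 1: an envelope.} Start with $A=A_j$. While $\En(A)>\tau t^3$, we have both $\En(A)\ge\tau|A|^3$ and $|A|\ge\tau t$. Take $\nu$ from Lemma~\ref{lem:energy} and remove from $A$ the set
\[
A'=\{z\in A:\nu(z)\ge1/(2Ft)\}.
\]
Since $\nu(A\setminus A')\le1/(2F)$, we have $\nu(A')\ge1/(2F)$, and so $|A'|\ge|A|/(2F^2)\ge\tau t/(2F^2)$. On $A'$ we have $\kappa\le2/t\le4F\nu$. The process stops after at most $2F^2/\tau$ rounds, leaving a set $A_j^0$ with $\En(A_j^0)\le\tau t^3$.

Write $\kappa_j^0$ and $\kappa_j^1$ for the restrictions of $\kappa$ to $A_j^0$ and $A_j\setminus A_j^0$. Let $\sigma_j$ be $4F$ times the sum of the distributions $\nu$ that were used. Then
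\begin{equation}
\kappa_j^1\le\sigma_j,\qquad\|\sigma_j\|_1\le Q,\qquad\|\sigma_j\|_\infty\le Q/t .
\label{eq:envelope}
\end{equation}

\emph{Step 2: a simple density.} Write $\kappa_j^1=f\sigma_j$ with $f:G\to[0,1]$. A \emph{test} is a function $\pm\mathrm{Re}\,\chi$ or $\pm\mathrm{Im}\,\chi$, where $\chi$ is a character of $G$. Start from $f_0=0$. While some test $\xi$ has $\sum_z\sigma_j(f-f_i)\xi>\eta$, let $f_{i+1}$ be $f_i+\eta\xi/Q$ clipped to $[0,1]$. Clipping moves no value away from $f$. The potential $\sum_z\sigma_j(f-f_i)^2$ therefore drops by at least $2\eta^2/Q-\eta^2/Q=\eta^2/Q$ in each step. It starts at a value at most one, so there are at most $Q/\eta^2$ steps. Let $K_j$ be the final $f_i$ multiplied by $\sigma_j$. With hats denoting the unnormalized Fourier transform,
\begin{equation}
\|\hat K_j-\hat\kappa_j^1\|_\infty\le\sqrt2\,\eta,\qquad\|K_j\|_1\le\|\kappa_j^1\|_1+\eta,\qquad\|K_j\|_2^2\le2Q/t .
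\label{eq:Kj}
\end{equation}
The second bound comes from the trivial character, and the third from the second and Eq.~\eqref{eq:envelope}.

Put $\tilde K=\sum_jK_j$, so that $\|\tilde K\|_1\le1+\gamma$. The target has played no role in this construction.

\subsection{Analysis}

Fix any $p$. Let $S_j=\{x:1/(Rt)\le p(x)\le2R/t\}$ and $p_j=p\one_{S_j}$. Then $|S_j|\le Rt$ and $\|p_j\|_2^2\le2R/t$. Define $\mathcal L_jf=\one_{S_j}\cdot(p_j\star f)$. A balanced pair with $z\in A_j$ has both $x$ and $x+z$ in $S_j$. Hence
\begin{equation}
\Big\|\Big(\vbal-\sum_j\mathcal L_j(\kappa_j^0+\kappa_j^1)\Big)_+\Big\|_1\le\gamma .
\label{eq:levels}
\end{equation}
Cauchy--Schwarz and Parseval's theorem give
\begin{equation}
\|\mathcal L_jf\|_1^2\le Rt\cdot\frac1N\sum_k|\hat p_j(k)|^2|\hat f(k)|^2 .
\label{eq:Lj}
\end{equation}

\emph{The part of small energy is negligible.} Since $|\hat p_j|\le1$, we have $N^{-1}\sum_k|\hat p_j|^4\le\|p_j\|_2^2\le2R/t$. Also $N^{-1}\sum_k|\hat\kappa_j^0|^4=\|\kappa_j^0\star\kappa_j^0\|_2^2\le(2/t)^4\En(A_j^0)\le16\tau/t$. Applying Cauchy--Schwarz in Eq.~\eqref{eq:Lj} yields
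\[
\|\mathcal L_j\kappa_j^0\|_1^2\le4\sqrt2\,R^{3/2}\tau^{1/2}\le(\gamma/J)^2 .
\]

\emph{The structured part is reproduced.} Equations~\eqref{eq:Kj} and \eqref{eq:Lj} give
\[
\|\mathcal L_j(\kappa_j^1-K_j)\|_1^2\le Rt\cdot\frac{2R}t\cdot2\eta^2=(\gamma/J)^2 .
\]

\emph{Finitely many samples suffice.} The function $(p_{\X'}\one_{S_j})\star K_j$ is an average of $M$ independent vectors of Euclidean norm at most $\|K_j\|_2$, with mean $p_j\star K_j$. Its expected $\ell^1$ deviation from the mean on $S_j$ is at most
\[
\big(|S_j|\,\|K_j\|_2^2/M\big)^{1/2}\le\sqrt{2RQ/M}\le\gamma/J .
\]
It is also pointwise at most $p_{\X'}\star K_j$.

Summing these three estimates over $j$ and adding Eq.~\eqref{eq:levels} gives $\E\|(\vbal-p_{\X'}\star\tilde K)_+\|_1\le4\gamma$. By Eq.~\eqref{eq:lipschitz},
\[
\E\,\ov(p,p_{\X'}\star\tilde K)\ge\ov(p,\vbal)-4\gamma .
\]
If $\|\tilde K\|_1<\gamma$, then $\ov(p,\vbal)\le5\gamma$ for every $p$, and any kernel proves the lemma. Otherwise normalize $\tilde K$. The result is pointwise at least $(1-\gamma)\tilde K$, so the overlap drops by at most $\gamma$.

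To sample the normalized kernel, choose $j$ with probability proportional to $\|\sigma_j\|_1$, draw $z$ from the mixture of elementary distributions proportional to $\sigma_j$, and accept with probability $K_j(z)/\sigma_j(z)$. This ratio is the final $f_i(z)$ of Step 2, and is computed from at most $Q/\eta^2$ stored characters. Each trial is accepted with probability at least $\gamma/(JQ)$. A subgroup has at most $\log_2N$ generators, and a combination of them with uniform coefficients modulo $N$ is uniform on it, so elementary distributions are easy to sample. Stop after $\lceil JQ/\gamma^2\rceil$ trials and use $O(\log T)$ bits of precision. This changes the kernel by at most $\gamma$ in total variation, and gives a circuit of size polynomial in $Q$ and $\Gamma$. Its output distribution is the required $K$, and the total loss is $6\gamma$.\qed

\section{Proof of Theorem~\ref{thm:sharp}}
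\label{app:sharp}

\emph{A hard distribution.} Let $\lambda$ be a large multiple of $20$. For each $w\in\{0,1\}^\lambda$, the oracle contains an independent random instance of Simon's problem~\cite{simon}, that is, a random two-to-one function on $\{0,1\}^\lambda$ with a uniformly random nonzero period $\pi_w$. Let $h$ be uniform on the $2^\lambda$ pairs $(w,\pi_w)$. Simon's algorithm samples $h$ in polynomial time with exponentially small error. We claim that, for some choice of the oracle, every classical oracle circuit of size $S=2^{\lambda/20}$ has an output distribution whose overlap with $h$ is less than $1/S$. We use the known method of deriving non-uniform bounds from bounds for many instances (see, e.g., Ref.~\cite{cglq}).

Fix a circuit and run it $k=S^2$ times. Regard each output as a guess for a pair $(w,\pi_w)$. There are at most $L=2S^3$ steps, counting queries and guesses. Call $w$ solved once a collision has been found in its instance or its period has been guessed. Given the history, the period of an unsolved instance is uniform on the nonzero strings not yet excluded, and at most $L^2$ have been excluded. Each step thus solves a new instance with conditional probability at most $L/(2^\lambda-1-L^2)\le2L2^{-\lambda}$. Over the random oracle and the runs, $k$ instances are solved with probability at most
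\[
\binom Lk(2L2^{-\lambda})^k\le(8S^62^{-\lambda})^k .
\]
Now consider an oracle for which the circuit has overlap at least $1/S$ with $h$. Each run then produces a correct pair not produced before with probability at least $1/S-k2^{-\lambda}\ge1/(2S)$. So $k$ instances are solved with probability at least $(2S)^{-k}$. The fraction of such oracles is therefore at most $(16S^72^{-\lambda})^k\le2^{-S^2}$. There are $2^{O(S\log S)}$ circuits of size $S$, counting wires, and a union bound proves the claim.

\emph{The target.} Let $J=\lceil8/\gamma\rceil$ and $n=2\lambda(J+1)$. Divide the bits into blocks $0,\dots,J$ of length $2\lambda$. For $1\le j\le J$, let $p^{(j)}$ be the product distribution that is uniform on blocks $0,\dots,j-1$, equal to $h$ on block $j$, and zero on the later blocks. Put $p=J^{-1}\sum_jp^{(j)}$. Block $0$ is always uniform, so $\|p\|_2\le2^{-\lambda}$.

\emph{Part (a).} Put $j_0=\lceil J/e\rceil+1$. Then
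\[
\sum_{j=j_0+1}^J\frac1{j-1}\le\ln\frac{J-1}{j_0-1}\le1 .
\]
Let $\kappa$ be $\sum_{j>j_0}p^{(j)}/(j-1)$, with the remaining mass placed at $0$. The filter draws $z\sim\kappa$ using Simon's algorithm and applies the phase mask $g(k)=(-1)^{k\cdot z}$. This translates the input by $z$, so $q_\X=p_\X\star\kappa$ up to an exponentially small error.

A point drawn from $p^{(i)}$ with $i<j$ vanishes on blocks $j,\dots,J$, so translation by it leaves $p^{(j)}$ unchanged. Let $f_j$ be the fraction of training points drawn from components $i<j$. It has mean $(j-1)/J$ and standard deviation at most $1/(2\sqrt m)$. We have
\[
\min\{q_\X,p\}\ge\sum_{j>j_0}\min\Big\{\frac{f_j}{j-1},\frac1J\Big\}\,p^{(j)},
\]
and hence
\[
\E\,\ov(q_\X,p)\ge\frac{J-j_0}J-\frac1{2\sqrt m}\ge1-\frac1e-\frac{3\gamma}4 .
\]
The remaining $\gamma/4$ absorbs the error of Simon's algorithm.

\emph{Part (b).} Given a classical learner, fix the training set and the training randomness that maximize the overlap of its model $q$ with $p$. If the learner has size at most $S/2$, this gives a sampler of size at most $S$. Let $q_j$ be the marginal of $q$ on block $j$. Overlap is subadditive and does not decrease under taking marginals, so
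\[
\ov(p,q)\le\sum_j\ov(p^{(j)},q)\le\sum_j\ov(h,q_j)<J/S .
\]
The theorem follows with $c=1/(80(J+1))$ and $\lambda$ large.\qed

\section{Proof of Prop.~\ref{prop:trained}}
\label{app:trained}

The argument is of the type used for information-theoretic generalization bounds~\cite{xu}. Marton's inequality~\cite{marton} states that any distribution $P$ on $G^m$ can be coupled to $p^{\otimes m}$ so that the expected number of differing coordinates is at most $\sqrt{mD_{\rm KL}(P\|p^{\otimes m})/2}$. Apply it to the law of $\X$ given $\theta$. The mean of these relative entropies is the mutual information between $\theta$ and $\X$, which is at most $b$. We obtain a training set $\X^\circ\sim p^{\otimes m}$, independent of $\theta$, that differs from $\X$ in $k$ places with $\E k\le\sqrt{mb/2}$.

Give $\psi_{\X^\circ}$ the same phases as $\psi_\X$. Then $\|\psi_\X-\psi_{\X^\circ}\|^2\le\|p_\X-p_{\X^\circ}\|_1\le2k/m$. Let $\tilde q$ and $\tilde q^\circ$ be the two unnormalized outputs of filter $\theta$, as in Appendix~\ref{app:interference}. They satisfy $\|\tilde q-\tilde q^\circ\|_1\le2\|\psi_\X-\psi_{\X^\circ}\|/s_0$, which has expectation at most $2(2b/m)^{1/4}/s_0$. By the triangle inequality,
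\[
\TV(q_\X,q_{\X^\circ})\le\tfrac12\Big(\big|1-\|\tilde q\|_1\big|+\|\tilde q-\tilde q^\circ\|_1+\big|1-\|\tilde q^\circ\|_1\big|\Big)\le\|\tilde q-\tilde q^\circ\|_1+\big|1-\|\tilde q^\circ\|_1\big| .
\]
Since $\X^\circ$ is independent of $\theta$, Eq.~\eqref{eq:twozeta} bounds the expectation of the last term by $m\|p\|_2/s_0$. One more triangle inequality completes the proof.\qed

\end{document}
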